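# On the Many-user Hierarchical Channel Selection and Power Control Game with Private Gains: A Power Race near $K+K/\ln K$ Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many selfish users a hierarchical multi-carrier network can serve efficiently. Each of $N$ users in turn selects one of $K$ carriers and a SINR target, in order to maximize his energy efficiency. Fading is i.i.d. Rayleigh, gains are private, and targets have a fixed cap at which transmitting alone is still better than being overpowered. We let $K\to\infty$ with $N\le(1+o(1))K$. If $N\le K+o(K/\ln K)$, every Stackelberg equilibrium asymptotically attains the centralized optimum. If $N-K\gg K\ln\ln K/\ln K$, then in every equilibrium almost all users escalate to the cap, although almost all of them are alone on their carriers. For moderate caps we remove the factor $\ln\ln K$: the price of anarchy then tends to one if and only if $(N-K)^+=o(K/\ln K)$.

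## I. Introduction

In the energy efficiency games of [1], [2], each transmitter maximizes the number of bits that he delivers per Joule. Haddad, Wiecek, Habachi and Hayel [3] showed that two such users who decide sequentially tend to separate onto different carriers and to perform close to the social optimum. This makes hierarchy attractive as a substitute for central scheduling.

Their solution also contains a costly option: the leader may raise his power to push the follower elsewhere. With two users and many carriers this is seldom needed. In a crowded network, however, a follower pushed off one carrier lands on another occupied one, whose occupant has the same option. The question is at what load this turns into a general power race.

### Contributions

We answer this question for an $N$-level hierarchy with private i.i.d. Rayleigh gains, one carrier per user, a capped SINR target (assumption (A1) below) and $N\le(1+o(1))K$. The results hold for **every** equilibrium, with no symmetry or Markov restriction.

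- Hierarchy is asymptotically optimal up to full load, and for $o(K/\ln K)$ users beyond it.
- An overload much larger than $K\ln\ln K/\ln K$, which can be a vanishing fraction of $K$, drives almost every user to the cap. For the efficiency function simulated in [3] and a 30 dB cap, less than 1% of the optimal energy efficiency remains in the limit.
- For moderate caps (assumption (A2)), the threshold has exactly the order $K/\ln K$.

The scale has a simple explanation. A user's best gain is about $\ln K$. Raising the power on a carrier by a fraction $x/\ln K$ therefore divides its chance of attracting a later user by about $e^x$, at a relative cost of order $x/\ln K$. This pays once the chance of attracting someone, about $(N-K)/K$, exceeds a multiple of $1/\ln K$. The difficulty is that a deviation is observed and may change the behavior of all later users. Our proofs use bounds that survive those reactions.

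### Related Literature and Novelty of the Work

The simultaneous-move multi-carrier game is due to Meshkati *et al.* [2]. Hierarchy was introduced for a single carrier in [4], where it benefits all users. The work closest to ours, apart from [3], is that of Wiecek *et al.* [5]. They assume $N\le K$ and give algorithms that construct orthogonal allocations, which are equilibria under a condition on the gains. They do not treat overload or describe all equilibria. Sequential interference games with private gains were studied in [6], for two users with rate utilities.

It is known in economics that observable protection diverts attackers and can lead to over-protection [7], [8]. Here the attackers are themselves players, and their choices are driven by fading. To our knowledge, the resulting load threshold is new. The existence proof follows the construction of Harris [9]. Our estimates of choice probabilities are quantitative forms of the link between extreme values and logit choice [10].

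Sections II and III define the model and the game. Section IV describes the equilibria, and Section V derives their performance. Section VI gives an example and Section VII concludes. The proofs are in the Appendix.

## II. Energy Efficient Network Model

There are $N$ users and $K$ carriers. The power gains $g_n^k$ are independent exponential variables of mean one. Noise power and transmission rates are normalized to one. The *load* $P_k$ of carrier $k$ is the noise plus the power received on it so far.

Users act in the order $1,\dots,N$. User $n$ chooses one carrier $k$ and a SINR target $s\in[0,\bar\gamma]$, and transmits with power $p_n=sP_k/g_n^k$. This multiplies the load by $q=1+s$, and we record the move as $(k,q)$. Powers are not revised. The utility is that of [1]–[3],
$$u_n=f(\gamma_n)/p_n,$$
where $\gamma_n$ is the final SINR, counting interference from both earlier and later users. A zero power gives zero utility.

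The efficiency function $f$ is strictly increasing, bounded and continuously differentiable, with $f(0)=f'(0)=0$. The ratio $\phi(s)=f(s)/s$ has positive derivative below a point $\gamma^*$ and negative derivative above it. Put
$$a=1+\gamma^*,\qquad b=1+\bar\gamma,\qquad \psi(q)=\frac{\phi(q-1)}{\phi(\gamma^*)},\qquad c(q)=-\frac{q\psi'(q)}{\psi(q)}.$$
Thus $\psi\le\psi(a)=1$, $c(a)=0$, and $c(q)>0$ for $q>a$. Since $f$ increases,
$$\psi(q)>\gamma^*/q\qquad(q\ge a).\tag{1}$$

We assume throughout:

**(A1)** $1<\gamma^*<\bar\gamma$ and $\psi(2)<\psi(b)$.

So transmitting alone at the cap is more efficient than operating at a SINR of at most one. Let $\underline q\in(2,a)$ solve $\psi(\underline q)=\psi(b)$. Where stated, we also assume that the cap is moderate:

**(A2)** $b<\gamma^*\underline q$.

*Remark 1.* Besides the number of users, the model differs from [3] in three ways. Gains are private. The SINR target is capped. The use of a single carrier, derived in [3] for two users, is here a rule of the game.

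## III. The Game Theoretic Formulation

A *history* $h$ is the list of moves made so far. A user observes the history and his own gains.

**Definition 1.** A *Stackelberg equilibrium* is a profile of possibly randomized strategies in which, after every history and for every vector of his own gains, the user to move maximizes his expected utility given the later users' strategies.

**Proposition 1.** *A Stackelberg equilibrium in pure strategies exists for all $N$ and $K$.*

Fix an equilibrium. If user $n$ plays $(k,q)$, write $u_n=\phi(\gamma^*)g_n^k\,y_n$. The factor $y_n\in[0,1]$ depends only on the sequence of moves. Define the *value* of carrier $k$ by
$$v_k(h)=\sup_q v(h;k,q),\qquad v(h;k,q)=\mathbb E[y_n\mid h,k,q].$$
The user selects a carrier maximizing $g_n^kv_k(h)$. His move is almost surely *optimal*, meaning that $v(h;k,q)=v_k(h)$.

A user is *hit* if a later user selects his carrier. The *risk* of a carrier at a history is the probability that a user still to move selects it. If $R$ is the risk of $k$ just after the move $(k,q)$, then
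$$(1-R)\,\psi(q)/P_k\le v(h;k,q)\le\psi(q)/P_k.\tag{2}$$

## IV. Characterization of the Stackelberg Equilibria

From now on $f$ and $\bar\gamma$ are fixed, $K\to\infty$, and $N\le(1+o(1))K$. An arbitrary equilibrium is chosen for each $K$. Set
$$\Delta=(N-K)^+,\quad \rho=\frac{\Delta\ln K}{K},\quad \ell=\ln\ln K,\quad L=\ln K+3\ell,\quad m=\lceil K/L^3\rceil .$$

A carrier is *idle* if nobody has selected it, and *used* otherwise. A history is *early* if more than $m$ carriers are idle, and *late* otherwise. The same words apply to the user who moves at that history. The first $\min(N,K-m)$ users are always early.

An *opening* is an early move on an idle carrier. An *entry* is any move on a used carrier.

**Proposition 2.** *Let $a<Q\le b$ and $\limsup\rho<c(Q)/e$. For large $K$, almost surely, every early user values every idle carrier above $\psi(Q)$, and no opening has $q>Q$.*

**Proposition 3.** *Suppose that $\rho/\ln\ln K\to\infty$. For every $Q<b$, all users except an expected number $o(K)$ make an opening with $q>Q$.*

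**Proposition 4.** *Assume (A2). There is a constant $C=C(f,\bar\gamma)$ with the following property. If $a<Q<b$ and $\liminf\rho>C\max_{[a,Q]}c$, then with probability tending to one there are $K-m$ openings, and all have $q\ge Q-o(1)$.*

The function $c$ is the marginal cost of raising the load. Under (A2), Propositions 2 and 4 say that targets rise until this cost is comparable to $\rho$, or until they reach the cap.

## V. Performance Evaluation

Let $\mathcal E$ be the expected sum of equilibrium utilities, divided by the expected maximum of that sum for a planner who knows all gains. The price of anarchy is the supremum of $1/\mathcal E$ over equilibria.

**Theorem 1.** *Assume (A1) and $N\le(1+o(1))K$. The following hold for every sequence of Stackelberg equilibria.*

1. *If $\rho\to0$, then $\mathcal E\to1$. More generally, $\liminf\mathcal E\ge\psi(Q)$ whenever $a<Q\le b$ and $\limsup\rho<c(Q)/e$.*
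2. *If $\rho/\ln\ln K\to\infty$, then $\mathcal E\to\phi(\bar\gamma)/\phi(\gamma^*)$.*
3. *Under (A2), $\mathcal E\to1$ if and only if $\rho\to0$. Moreover, the limit in part 2 then holds as soon as $\liminf\rho>C\max_{[a,b]}c$.*

*Remark 2.* When $\rho\to0$, all but $o(N)$ users are alone on their carriers with SINR $\gamma^*+o(1)$, with high probability. Indeed, (15) below forces the average of the $y_n$ to tend to one, while Lemma 3 keeps $y_n$ away from one for users who share a carrier. So the orthogonalization and the spectral efficiency $\log_2(1+\gamma^*)$ found in [3] extend to almost all users of a fully loaded network.

*Remark 3.* The loss in parts 2 and 3 comes from anticipating collisions. Only $o(K)$ users actually share a carrier, but almost everyone pays to avoid being among them.

## VI. Numerical Example

Take $f(x)=(1-e^{-x})^{100}$, as in [3]. Then $\gamma^*\approx6.47$, $\phi(\gamma^*)\approx0.1324$ and $f(1)\approx1.2\cdot10^{-20}$. Assumption (A1) holds for $\gamma^*<\bar\gamma\le10^{19}$. Assumption (A2) holds for $\gamma^*<\bar\gamma\le30$, because $\underline q>4.9$ in that range.

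For $\bar\gamma\ge7$, the choice $Q=8$ shows that $\rho\le0.15$ guarantees 98% of the optimum in the limit. After the race, the limiting ratio is about 25% for $\bar\gamma=30$ and about 0.76% for $\bar\gamma=1000$. These figures evaluate the limits in Theorem 1. They are not finite-size estimates.

## VII. Conclusion

In this model, sequential access with private gains is asymptotically as good as central scheduling until the overload reaches order $K/\ln K$. Slightly beyond that scale, the equilibrium power is set by the cap. For caps violating (A2), our two bounds differ by a factor $\ln\ln K$. We have not determined the critical constant, and our $C$ is large. Overloads proportional to $K$ and simultaneous use of several carriers are not covered.

## Appendix

### A. Proof of Proposition 1

Complete plays form a compact set, on which each $y_n$ is continuous. We construct nonempty sets $\mathcal V(h)$ of laws on plays, with closed graph in the weak topology. For a complete play, $\mathcal V(h)$ contains only the point mass at $h$. If user $n$ moves at $h$, put
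$$\underline v_k(h)=\sup_q\ \min_{\nu\in\mathcal V(h,k,q)}\int y_n\,d\nu .$$
This function is positive and lower semicontinuous. Let $\pi_k(v)$ be the probability that $k$ maximizes $g_n^kv_k$. Define $\mathcal V(h)$ as the set of laws $\sum_k\pi_k(v)\nu_k$ such that, for each $k$,
$$\nu_k\in\mathcal V(h,k,q_k)\text{ for some }q_k,\qquad v_k=\int y_n\,d\nu_k\ge\underline v_k(h).$$
Maximizing each $v_k$ shows that this set is nonempty. Compactness, continuity of $\pi$ and lower semicontinuity give a closed graph.

Assign a law in $\mathcal V(\emptyset)$ to the empty history and proceed forward. At $h$, represent the assigned law as above, and let the user play $(k,q_k)$ with $k$ maximizing $g_n^kv_k$. Assign $\nu_k$ to $(h,k,q_k)$, and a minimizing law to every other $(h,k,q)$. No deviation is profitable. ∎

### B. Three lemmas

Below, $K$ is large and all error terms are uniform over histories and equilibria. Put
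$$r=\Delta+m,\quad \epsilon=L^{-3},\quad \delta=8\ell/L,\quad \lambda=\min(\gamma^*,2)^{1/4},\quad \theta=\tfrac12(\psi(b)-\psi(2)).$$
At most $r=o(K)$ moves are late. Define the weight $w_Q(P)=\min\{1,(Q/P)^L\}$.

**Lemma 1.** *Take at most $K$ carriers with $\sum_kw_Q(P_k)\ge S\ge K/L^4$, and independent unit exponentials $g^k$. Let $Y=\max_k g^kQ/\max(P_k,Q)$. Uniformly for $t\in[1/2,2]$,*
$$\mathbb Ee^{-tY}\le(1+o(1))\,\Gamma(1+t)\,S^{-t}.$$

*Proof.* Weights below $L^{-5}$ sum to $o(S)$. For the other carriers, $L(P_k/Q-1)^+=-\ln w_Q(P_k)+o(1)$. Hence, for $0\le y\le L$,
$$\Pr(Y\le y)\le\exp\Big(-\sum_ke^{-y\max(1,P_k/Q)}\Big)\le\exp(-S'e^{-y}),$$
where $S'=(1-o(1))S$. Integrating against $te^{-ty}\,dy$ gives $\mathbb Ee^{-tY}\le\Gamma(1+t)S'^{-t}+e^{-tL}$. Finally, $e^{-L}=o(1/S)$. ∎

Fix $t\in(1,2]$. Suppose that, at an early history, every idle carrier has at least $t$ times the value of a given used carrier. Lemma 1 with unit weights shows that the used carrier is selected at that step with probability at most
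$$3m^{-t}=K^{-t+o(1)}.\tag{3}$$

For $2\le Q\le b$ and $S\ge K/L^3$, call $h$ *$(Q,S)$-shielded* if $\sum_kw_Q(P_k)\ge S$ at $h$ and at all its extensions. At most $N/2$ carriers are selected more than once, so every history is $(b,K/3)$-shielded.

**Lemma 2.** *At a $(Q,S)$-shielded history:*

*(a) if a user is to move, then $v_k\ge\min\{(1-\epsilon)/P_k,\ \lambda^2/Q\}$ for all $k$;*

*(b) a carrier of load $P\ge Q/\lambda$ has risk at most*
$$(1+o(1))\,\Gamma(1+t)\,rS^{-t}+\epsilon/2,\qquad t=\min(P/Q,\lambda).$$

*In particular, the risk is at most $\epsilon$ if $P\ge(1+\delta)Q$.*

*Proof.* The last assertion follows from (b), since $rS^{-1-\delta}\le L^{-5+o(1)}$. We prove (a) and (b) by backward induction, for all $(Q,S)$ at once.

Assume (a) at $h$ and its extensions. The given carrier has value at most $1/P$. At an early step, idle carriers have value at least $\lambda^2/Q\ge\lambda/P$. By (3), all early steps together contribute at most $\epsilon/2$ to the risk.

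At a late step, the other carriers have total weight at least $S-1$ and values at least $(1-\epsilon)/\max(P_k,Q)$. The given carrier is therefore selected with probability at most $\mathbb Ee^{-t(1-\epsilon)Y}$, with $Y$ as in Lemma 1. There are at most $r$ late steps and $\epsilon L\to0$, so (b) holds at $h$. Its error term does not depend on the stage of the induction.

Now assume (b) after each possible move at $h$. A load of at least $\lambda Q$ then has risk at most $\epsilon$. By $(b,K/3)$-shielding, a load of at least $b$ has risk $o(1)$. If $aP_k\ge\lambda Q$, the choice $q=a$ gives $v_k\ge(1-\epsilon)/P_k$. Otherwise take $q=\min(b,\lambda Q/P_k)$. By (1) and (2),
$$v_k\ge(1-o(1))\,\gamma^*/(\lambda Q)\ge\lambda^2/Q.$$
This proves (a) at $h$. ∎

**Lemma 3.** *At every history, $P_kv_k\ge\psi(b)-o(1)$. Every optimal move $(k,q)$ has $q\ge\underline q-o(1)>2$. Its subsequent risk $R$ satisfies*
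$$P_kv_k\le(1-R)\psi(q)+R\psi(2)\le\psi(q)(1-\theta R).\tag{4}$$
*Moreover, $1-R\ge\theta$ and $\psi(q)-\psi(2)\ge\theta$.*

*Proof.* The move $(k,b)$ has risk $o(1)$, which gives the first claim. The second follows from (2).

Every later user thus has a target above one. If he hits our user, his received power exceeds our user's, whose SINR falls below one. In that event $y_n\le\psi(2)/P_k$, because $q-1>1$. This proves the first inequality in (4).

It follows that $(1-R)(\psi(q)-\psi(2))\ge\theta$. Both factors are at most one, so both are at least $\theta$. This also gives the second inequality in (4). ∎

### C. Proof of Proposition 2

Call a history *good* if none of its openings has $q>Q$. We show by backward induction that, at every good early history, all idle carriers have value above $\psi(Q)$. By (2), an opening with $q>Q$ is then not optimal, so equilibrium play stays good.

At such a history, consider an opening with $q=Qe^{-1/L}$. By induction, later early users value idle carriers above $\psi(Q)>\gamma^*/Q$. By (3), they hit this opening with total probability at most $\epsilon$.

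Suppose a late history is reached, and let $J$ be the number of entries before the first one. At least $K-J$ carriers then have load at most $Q$, and at most $r-J$ users remain. That history is therefore $(Q,K-r)$-shielded. Lemma 2 with $t=e^{-1/L}$ bounds the total risk of the opening by
$$(e+o(1))\,r/K+2\epsilon=(e\rho+o(1))/L.$$
Since $\psi(Qe^{-1/L})=\psi(Q)\big(1+(c(Q)+o(1))/L\big)$, its value is at least
$$\psi(Q)\Big(1+\frac{c(Q)-e\rho+o(1)}{L}\Big)>\psi(Q).\qquad∎$$

### D. Proof of Proposition 3

The first users to choose low targets must each have a fair chance of not being hit. We show by counting that there can be only a few of them.

Let user $n$ change a load from $P_n^-$ to $P_n^+=q_nP_n^-$, with subsequent risk $R_n$. For $x\ge2$ define
$$D_x=\#\{k:P_k\le x\}-\#\{\text{users still to move}\}.$$
Initially $D_x=-\Delta$. Move $n$ leaves $D_x$ unchanged if $P_n^-\le x<P_n^+$, and otherwise raises it by one.

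Let $X_n$ be the least $x\ge2$ with $D_x\ge m$ just before move $n$, or $\infty$ if there is none. The sequence $X_n$ is nonincreasing. When $X_n\le b$, the history is $(X_n,m)$-shielded.

Fix $\max(a,b/\lambda)<Q_1<Q_2<b$. It suffices to prove the proposition for $Q_1$. Draw $Q$ uniformly from $[Q_1,Q_2]$, independently of the play. Call user $n$ *low* if $P_n^+\le Q$, and a *pioneer* if in addition $X_n>Q$. Let $\Pi$ be the number of pioneers.

Choose $\alpha>0$ such that $q^\alpha(\psi(q)-\psi(2))$ is nondecreasing on $[2,b]$. This is possible because the second factor increases on $[2,a]$ and is positive and $C^1$ on $[a,b]$. Put
$$V=\sum_{n\text{ low, never hit}}(P_n^+)^{-\alpha},\qquad U=\sum_{n\text{ low, not a pioneer}}\max(P_n^+,X_n)^{-\alpha}.$$

*Step 1: lower bound on $V$.* Every low user who is not a pioneer satisfies
$$(1-R_n)(P_n^+)^{-\alpha}\ge\max(P_n^+,X_n)^{-\alpha}-O(\delta).\tag{5}$$
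If $P_n^+\ge(1+\delta)X_n$, this holds because $R_n\le\epsilon$. Otherwise the user could have chosen $q'=(1+\delta)X_n/P_n^-\in(q_n,b]$, with risk at most $\epsilon$. By (4),
$$(1-R_n)(\psi(q_n)-\psi(2))\ge\psi(q')-\psi(2)-\epsilon .$$
Hence $1-R_n\ge(q_n/q')^\alpha-\epsilon/\theta$, which gives (5). Pioneers have $1-R_n\ge\theta$, so
$$\mathbb EV\ge\theta b^{-\alpha}\,\mathbb E\Pi+\mathbb EU-O(\delta K).\tag{6}$$

*Step 2: upper bound on $V$.* Let $\mu$ be the measure on $[2,Q]$ with $\mu([y,Q])=y^{-\alpha}$. It has a bounded density and an atom at $Q$. Users who are never hit occupy distinct carriers, so $V\le\int D_x^{\rm final}\,d\mu(x)$. Counting the increments after $D_x$ reaches $m$ gives
$$D_x^{\rm final}\le m+\#\{n:\max(X_n,P_n^+)\le x\}+\#\{n:X_n\le x<P_n^-\}.\tag{7}$$
The middle term integrates to exactly $U$.

For the last term, first consider users with $X_n\le b$ and $P_n^-\ge(1+\delta)X_n$. Each is the first to hit some earlier user $i$. For a given $i$ this has probability at most $\epsilon$: apply Lemma 2 at the first history after move $i$ at which $X\le b$ and $(1+\delta)X\le P_i^+$. The expected number of these users is thus at most $N\epsilon$.

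Any other user contributes at most $\mu([X_n,(1+\delta)X_n))$ to the integral of the last term. The average of this quantity over $Q$ is $O(\delta)$. So (7) gives $\mathbb EV\le\mathbb EU+O(\delta K)$. With (6),
$$\mathbb E\Pi=O(\delta K)=o(\Delta).\tag{8}$$

*Step 3: conclusion.* By Lemma 2(a) with the shield $(b,K/3)$, and by (3), the expected number of early entries on loads above $b/\lambda$ is at most $K^{2-\lambda+o(1)}=o(\Delta)$.

Suppose that some early user has $X_n\le Q$. Then $D_Q$ rose by at least $\Delta$ during early moves made with $X>Q$. Each such rise is due to a pioneer or to an entry on a load above $Q$. By (8) and Markov's inequality, this event has probability $o(1)$.

Outside this event, every low early user is a pioneer. The expected number of low early users is therefore $o(K)$. Each early entry either takes place on a load above $Q$ or is the first hit on a low early user. So early entries also have expected number $o(K)$. All remaining early users make openings with $q>Q_1$, and only $o(K)$ users are late. ∎

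### E. Proof of Proposition 4

Put $\eta=(\theta/6)^2$ and $A=\ln(5/\eta^2)$. Choose $W>0$ such that
$$e^d>10e^A(2+d)/(\theta\eta)\qquad\text{for all }d\ge W.\tag{9}$$
Let
$$C'=\max\{(2+W)/(\theta\eta^2),\,2e^W\},\qquad C=2C',\qquad \kappa=2\max_{[a,Q]}c.$$
The hypothesis gives $\kappa K/L\le\Delta/C'$. In particular, $r\sim\Delta$ and $K/L^2=o(\Delta)$.

Call a history *regular* if all its moves are optimal. At regular histories, (A2) has three consequences.

- **(F1)** A used carrier has $(1-\epsilon)/P_k\le v_k\le1/P_k$. Indeed $P_k\ge\underline q-o(1)$, so $aP_k>(1+\delta)b$ and Lemma 2 applies.
- **(F2)** After an optimal entry, the carrier has risk at most $\epsilon$ at every later history. Indeed (F1) forces $q=a+o(1)$, so the new load exceeds $(1+\delta)b$.
- **(F3)** The expected number of future early entries is at most $K/L^5$. Indeed, the ratio of an idle value to a used value is at least $\psi(b)\underline q-o(1)$. By (1) and (A2), $\psi(b)\underline q>1$, so (3) applies.

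*Step 1: levels and depths.* The *level* of an opening $(k,q)$ is $L\ln q$. Put $\bar z=L\ln Q$. For a regular early history whose openings have levels $z_i$, define
$$\Sigma_z(h)=\sum_i\min(1,e^{z-z_i}),\qquad Z(h)=\max\{z\le\bar z:\Sigma_z(h)\le(1+\eta)\Delta\}.$$
The quantity $Z$ is nonincreasing along a play. All openings have $q\ge\underline q-o(1)$ and $\ln(K/\Delta)=O(\ell)$, so $Z\ge L\ln2$.

Let $h$ contain $J$ entries and leave $I$ idle carriers. The total weight $\sum_kw_{\exp(z/L)}(P_k)$, for $z\ge0$, is at least $I+\Sigma_z-J$. Also, $I+\Delta-J$ users remain, and each can lower this weight by at most one. Hence $h$ is $(e^{Z/L},\eta\Delta)$-shielded whenever $Z(h)<\bar z$.

Put $u=\ln(L/(\eta\kappa))=\ell+O(1)$. The *depth* of an opening at $h$ with level $z$ is $d=Z(h)+u-z$. If $Z(h)<\bar z$, an optimal opening has risk
$$R\le\frac{\kappa(2+d^+)}{\theta L}.\tag{10}$$
Indeed, by Lemma 2, levels of at least $Z+u$ have risk at most $(1+o(1))e^{-u}/\eta+\epsilon\le2\kappa/L$. This settles $d\le0$. For $d>0$, compare with the feasible level $Z+u$. Since $c\le\kappa$ on $(1,Qe^{u/L}]$, inequality (4) gives $1-\theta R\ge e^{-\kappa d/L}(1-2\kappa/L)$, and (10) follows.

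Call an optimal opening at a regular early history *deep* if $d\ge W$. Let $j(h)=L^3J/K$. The main step is the following.

**Claim.** *Every deep opening, of level $z$ at history $h$, satisfies*
$$Z(h)+j(h)\ge\bar z-1,\qquad z+j(h)\ge\bar z-A-1.$$

The penalty $j$ discounts the rare histories in which many early entries have already absorbed the overload.

*Step 2: an extremal counterexample.* Suppose the Claim fails. Let $Z_*$ and $z_*$ be the infima of $Z(h)+j(h)$ and $z+j(h)$ over all deep openings. Both are $O(L)$. We select a *tagged* deep opening, of level $z_0$ at a history $h$, as follows.

- **Case 1:** $Z_*-z_*\ge A$. Choose it with $z_0+j(h)\le z_*+1/8$.
- **Case 2:** $Z_*-z_*<A$. Choose it with $Z(h)+j(h)\le Z_*+1/8$. Failure of the Claim here implies $Z_*<\bar z-1$, so $Z(h)<\bar z$.

In Steps 2–5, probabilities refer to equilibrium play after the tagged opening. Put
$$\zeta=z_*-j(h)-\tfrac18,\qquad T=Z_*-j(h)-\tfrac18,\qquad H=(1+\eta)\Delta+1 .$$
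Note that $T<Z(h)$. Let $G$ be the event that $j\le j(h)+1/8$ throughout the early phase. By (F3), $\Pr(G)\to1$. On $G$ there are $O(K/L^2)=o(\Delta)$ early entries. Also, every deep opening of the play, before or after $h$, has level at least $\zeta$ and is made when $Z\ge T$.

Let $\mathcal A$ be the set of openings made when $Z\ge T$. Its members of level at most $T$ are deep, because $u\ge W$. With the definition of $Z$, this gives on $G$
$$\sum_{i\in\mathcal A}\min(1,e^{T-z_i})\le H,\qquad z_i\ge\min(T,\zeta)\quad(i\in\mathcal A).\tag{11}$$
On $G$, every opening outside $\mathcal A$ comes after the tagged one, is not deep, and is made when $Z<\bar z$. By (10), the expected number of such openings that are hit is at most $K\kappa(2+W)/(\theta L)\le\eta^2\Delta$.

Every play has at least $\Delta$ entries, and each is the first hit on exactly one user. At most $m$ of these users took an idle carrier late. By (F2), future hits on users who themselves made an entry have expected number $o(\Delta)$. Markov's inequality gives
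$$\Pr\big(G,\text{ and at least }(1-\eta)\Delta\text{ members of }\mathcal A\text{ are first hit late}\big)\ge1-2\eta.\tag{12}$$

*Step 3: comparison of choice probabilities.* In Case 1, $z_0\le\zeta+1/4$ and $T\ge\zeta+A$. In Case 2, $Z(h)\le T+1/4$, $z_0\le Z(h)+u$ and $\zeta>T-A$. In both cases (11) gives $z_i\ge z_0-3\ell$ on $\mathcal A$.

Work on $G$, at a late step at which the tagged user has not yet been hit. Let $p$ be the probability that his carrier, labeled $0$, is selected at this step. Put $Y=\max_kg^kv_k/v_0$, with distribution function $F$.

Take another member $i$ of $\mathcal A$ that has not been hit, and put $\tau=v_0/v_i$. The event that $i$ is selected and $Y\in dy$ has density
$$\tau F(y)/(e^{\tau y}-1).$$
For carrier $0$ the same formula holds with $\tau=1$. The factor $\tau/(e^{\tau y}-1)$ decreases in $\tau$. By (F1), $\tau\ge1+\xi/L-2\epsilon$, where $\xi=\min(z_i-z_0,3\ell)$. So for $|y-L|\le6\ell$, the ratio of the two densities is at most $(1+o(1))e^{-\xi}$.

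Call the first hit on $i$ *ordinary* if $|Y-L|\le6\ell$ and $z_i\le z_0+3\ell$. Then
$$\Pr(\text{ordinary hit on }i\text{ at this step})\le\tfrac32e^{z_0-z_i}\,p.\tag{13}$$
The other first hits on $\mathcal A$ are of three kinds.

- $Y<L-6\ell$. This has probability at most $e^{L-6\ell}p$, because $p\ge e^{-y}F(y)$ for all $y\ge0$.
- $Y>L+6\ell$. This forces $g^i=\tau Y>L$, so it has probability at most $Ke^{-L}$.
- $|Y-L|\le6\ell$ and $z_i>z_0+3\ell$. This has probability at most $2Ke^{-3\ell}p$.

Let $R$ be the risk of the tagged opening. The sum of $p$ over the steps up to the first hit on it has expectation at most $R\le1$. Hence the hits of these three kinds before that time have expected number $O(K/L^3)=o(\Delta)$.

*Step 4: Case 1 is impossible.* Call $i\in\mathcal A$ *heavy* if $z_i\le T$, and *light* otherwise. By (11), there are at most $H$ heavy members. Each has a coefficient of at most $2$ in (13), while the light coefficients sum to at most $2e^{-A}H\le\frac45\eta^2\Delta$.

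So the late hits on $\mathcal A$ that precede a hit on the tagged user, and are light or not ordinary, have expected number at most $\eta^2\Delta$. They exceed $\eta\Delta$ with probability at most $\eta$. By (12), outside an event of probability $3\eta$, the tagged user escapes only if $n_1=\lceil(1-2\eta)\Delta\rceil$ ordinary heavy hits occur while he is not hit.

When at most $i$ other heavy members remain, (13) shows that an ordinary hit on one of them precedes a hit on the tagged user with probability at most
$$\frac{2i}{2i+1}\le\sqrt{\frac{i}{i+1}}.$$
Multiplying over $i=\lfloor H\rfloor-n_1+1,\dots,\lfloor H\rfloor$ gives
$$1-R\le3\eta+\sqrt{\frac{\lfloor H\rfloor-n_1+1}{\lfloor H\rfloor+1}}\le3\eta+2\sqrt\eta<\theta .$$
This contradicts Lemma 3.

*Step 5: Case 2 is impossible.* Here $z_0\ge T-A$, so the tagged depth $d$ is at most $u+A+1$. By (10), $R=o(1)$. By (11), the coefficients in (13) sum to at most $3e^{z_0-T+A}\Delta$.

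Count the late first hits on $\mathcal A$ that occur, on $G$, before the tagged user is hit. Bounding their expected number below by (12) and above by Step 3 gives
$$(1-2\eta-R)(1-\eta)\Delta\le3e^{z_0-T+A}\Delta R+o(\Delta).$$
Since $\eta\le1/144$ and $T-z_0\ge d-u-1/4$, we obtain
$$R\ge\tfrac1{10}\,e^{d-A}\,\eta\kappa/L.\tag{14}$$
As $d\ge W$, inequalities (10) and (14) contradict (9). The Claim is proved.

*Step 6: conclusion.* Start from the empty history. By (F3), with probability tending to one, $j\le1$ throughout the early phase. There are then fewer than $\Delta$ early entries, so there are $K-m$ openings.

Now put $T=\bar z-2$ and $x=T-A-2$. By the Claim, deep openings are made when $Z\ge T$ and have level at least $T-A$. Openings that are not deep have level above $Z+u-W\ge Z$.

The openings made when $Z\ge T$ therefore have levels at least $T-A$. They contribute at most $H$ to $\Sigma_T$, and so at most $e^{-2}H<\Delta/2$ to $\Sigma_x$. Any other opening made while $Z\ge x$ contributes at most $e^{W-u}$ to $\Sigma_x$. These contributions total at most $Ke^W\eta\kappa/L\le\Delta/2$.

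By induction along the play, $\Sigma_x\le\Delta$ and $Z\ge x$ throughout the early phase. Every opening thus has level at least $x$, that is, $q\ge Qe^{-(A+4)/L}$. ∎

### F. Proof of Theorem 1

The maximum of $i$ unit exponentials has mean between $\ln i$ and $1+\ln i$. No user can obtain more than $\phi(\gamma^*)\max_kg_n^k$. The planner can give each of the first $\min(N,K)$ users his best idle carrier at target $\gamma^*$ and keep the others silent. Since $K^{-1}\ln K!\ge\ln K-1$, the optimal expected welfare is $(1+o(1))N\phi(\gamma^*)\ln K$.

All but $o(N)$ users are early. An early user who values every idle carrier at $v$ or more has expected utility at least $\phi(\gamma^*)\,v\ln m$, and $\ln m\sim\ln K$. Lemma 3 therefore gives $\liminf\mathcal E\ge\psi(b)$ in all cases. Under the hypothesis of Proposition 2, we get $\liminf\mathcal E\ge\psi(Q)$. If $\rho\to0$, we may let $Q\downarrow a$. This proves part 1.

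For the upper bounds, $\mathbb E(\max_kg_n^k-\ln K)^+\le1$, so
$$\mathbb Eu_n\le\phi(\gamma^*)\big(\ln K\cdot\mathbb Ey_n+1\big),\qquad y_n\le\psi(q_n).\tag{15}$$
In part 2, Proposition 3 and (15) give $\limsup\mathcal E\le\psi(Q)$ for every $Q\in(a,b)$. Let $Q\uparrow b$. Proposition 4 gives the last assertion of part 3 in the same way.

Finally, suppose that (A2) holds and $\rho\not\to0$. Pass to a subsequence on which $\rho$ is bounded away from zero. Since $c$ is continuous and $c(a)=0$, Proposition 4 applies to some $Q>a$. Along this subsequence, $\limsup\mathcal E\le\psi(Q)<1$. ∎
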